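# Sharp Dimension-Free Adversarial Rademacher Complexity of Gaussian RBF Prediction Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the adversarial Rademacher complexity of Gaussian radial basis function (RBF) prediction functions under Euclidean perturbations of the input. Let $C_\alpha$ bound the sum of the absolute coefficients, let $\gamma$ be the kernel parameter, and let $r$ be the attack radius. The worst case over $n$ samples in $\mathbb R^d$ is

$$\tilde\Theta\Big(C_\alpha\sqrt{\min\{1+\gamma r^2,\ d,\ n\}/n}\Big),$$

with no restriction on the data, the centers, or the number of centers. Thus, for attacks no larger than the kernel width, the factor $\sqrt d$ in existing bounds disappears, and the robust risk converges uniformly at essentially the same rate as the ordinary risk. The proof separates the derivative of the kernel into a radial part and a rank-one part, and uses $C_\alpha$ to bound the nuclear norm of the sum of the rank-one parts. The same argument gives a dimension-free and width-free $\tilde O(n^{-1/2})$ bound for two-layer networks with activations such as GELU, under both $\ell_2$ and $\ell_\infty$ attacks of bounded Euclidean size.

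## 1 Introduction

A predictor that may face perturbed inputs is evaluated by its worst loss in a neighborhood of each input. To trust this evaluation on training data, one needs the empirical robust risk to be uniformly close to the population robust risk. The standard measure of this closeness is the adversarial Rademacher complexity [2, 10, 25].

For norm-bounded linear predictors under Euclidean attacks, this complexity is of order $n^{-1/2}$ in every dimension. Nonlinear predictors are harder. The adversary solves a nonconvex subproblem whose solution changes with the predictor, and the usual contraction argument does not apply. The general remedy is to discretize the set of perturbations, which costs a factor $\sqrt d$ [16]. The question is whether this factor is a real price of robustness.

We answer this question for Gaussian RBF expansions with a bounded coefficient sum. This class contains the prediction functions of support vector classification, support vector regression (SVR), and RBF networks with learned centers. Its ordinary Rademacher complexity is at most $C_\alpha/\sqrt n$ in every dimension [4].

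Our starting point is the analysis of Kakimoto, Omae and Takahashi [9], who minimize a trained RBF-SVR predictor over a convex set. This is exactly the adversary's subproblem. They observe that the Hessian of each kernel is a multiple of the identity plus a rank-one matrix, so that $C_\alpha$ controls the curvature regardless of the dimension and the number of support vectors. We use the same splitting, one derivative lower, and add the rank-one parts in nuclear norm instead of operator norm. After a rotation, the sensitivity of the predictor to the $k$-th coordinate then decays like $1/k$.

We obtain three results. First, the adversarial Rademacher complexity is at most $C_\alpha\sqrt{d_{\rm eff}/n}$ times a polylogarithmic factor, where

$$d_{\rm eff}=\min\{1+\gamma r^2,\ d\}$$

(Theorem 4.5). This gives uniform convergence of the exact robust risk for every bounded Lipschitz loss (Corollary 4.6). Second, the bound is attained up to logarithms for all values of the parameters (Theorem 5.1). Third, the parametric rate extends to two-layer networks with sufficiently smooth activations (Theorem 4.7), although it fails for general convex perturbation sets (Proposition 5.2).

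## 2 Related Work

Khim and Loh [10] and Yin, Ramchandran and Bartlett [25] analyzed linear predictors, and treated neural networks through surrogate losses. For the exact robust loss, Awasthi, Frank and Mohri [2] and Xiao et al. [21] obtained bounds that grow polynomially with the width and the dimension. Xiao et al. [22] reduced the explicit dependence to logarithms, using $\ell_1$-type norms of the weight matrices. The constraints considered here do not control those norms.

The closest bounds that apply to our classes discretize the adversary. Attias, Kontorovich and Mansour [1] treated finite perturbation sets, and Mustafa, Lei and Kloft [16] covered a continuous set by a finite net. For RBF expansions this approach gives $\tilde O(C_\alpha\sqrt{d/n})$. We recall it as Step 1 in the proof of Theorem 4.5.

For kernel machines, a common alternative replaces the input perturbation by a ball in feature space [23]. Yadav et al. [24] point out that this relaxation is often too conservative, and single out adversarial training in the input space as an open problem. Our results settle its uniform convergence aspect for the Gaussian kernel with a bounded coefficient sum.

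Other guarantees concern particular learners. Regularized minimizers of convex losses generalize by stability [18], and VC classes can be robustly learned by improper algorithms [8, 15]. Uniform convergence can fail in both settings [6, 15]. Our bounds hold for every predictor in the class, however it was trained.

Several ingredients of the proof are borrowed. Low-rank reduction was used for size-independent bounds by Magen and Shamir [14], and randomized descriptions with medians by Daniely and Granot [5]. Proposition 4.3 applies the multilevel Monte Carlo principle [7]. Lemma B.1 is the classical ball-growing decomposition [3, 12]. The condition on the activation in Theorem 4.7 is of the kind used by Vardi, Shamir and Srebro [20] without an adversary.

## 3 Preliminaries

### 3.1 Prediction Functions and Adversarial Rademacher Complexity

We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for a closed ball. The letter $A$ denotes an absolute constant that may change between occurrences. Let $\phi_a(x)=\exp(-\gamma|x-a|^2)$ and

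$$\mathcal F=\Big\{\sum_{j=1}^N\alpha_j\phi_{a_j}\ :\ N\in\mathbb N,\ a_j\in\mathbb R^d,\ \sum_j|\alpha_j|\le C_\alpha\Big\}.$$

For SVR, $\sum_j|\alpha_j|$ is the dual-coefficient sum of [9].

Fix a sample $S=(x_i,y_i)_{i\le n}$ with $y_i=\pm1$, and a compact convex perturbation set $\Delta$. With independent uniform signs $\sigma_i$, the adversarial Rademacher complexity is

$$\mathfrak R_S(\mathcal F,\Delta)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_i\min_{\delta\in\Delta}y_if(x_i+\delta).$$

We compare predictors through the sets of values that the adversary can reach:

$$\operatorname{dist}_S(f,f')=\max_{i\le n}\ d_{\rm Haus}\big(f(x_i+\Delta),\,f'(x_i+\Delta)\big).$$

Here $d_{\rm Haus}$ is the Hausdorff distance. For pairs of functions we use the same definition, with the maximum norm on $\mathbb R^2$.

The *entropy* $\mathsf H(\mathcal A,\epsilon)$ of a pseudometric space $\mathcal A$ is the logarithm of the least number of parts in a partition into sets of diameter at most $\epsilon$. Under successive refinement of partitions, these logarithms add.

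Rescaling the inputs and outputs leaves $\gamma r^2$ unchanged. In all proofs about $\mathcal F$ we therefore take $C_\alpha=1$ and $\gamma=1/2$. Each $f\in\mathcal F$ is then 1-Lipschitz. It also has norm at most 1 in the reproducing kernel Hilbert space (RKHS), whose norm dominates the supremum norm.

### 3.2 Standard Estimates

We use volumetric bounds on nets and the following four facts.

**(F1) Dual Sudakov inequality** [11, Sec. 3.3]. Let $h_1,\dots,h_p$ lie in the unit ball of a Hilbert space. In the seminorm $\max_l|\langle\cdot,h_l\rangle|$, a ball of radius $b$ has entropy at most $Ab^2\epsilon^{-2}\log(2p)$.

**(F2) Median of means** [13]. Let $Z$ have variance at most $v^2$. Form $\lceil8\log(1/\beta)\rceil$ independent averages, each of $\lceil4v^2/\eta^2\rceil$ independent copies of $Z$. Their median is within $\eta$ of $\mathbb EZ$ with probability at least $1-\beta$. This estimator is 1-Lipschitz in the maximum norm of the samples.

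**(F3) Maurey's lemma** [17]. A convex combination of vectors in the unit ball of a Hilbert space is within $N^{-1/2}$ of an average of $N$ of them, repetitions allowed.

**(F4) Dudley's bound** (see [19]). For $\mathcal A\subset[-1,1]^n$ with the maximum norm,

$$\mathbb E\sup_{v\in\mathcal A}\frac1n\sum_i\sigma_iv_i\le\frac A{\sqrt n}\Big(1+\int_{n^{-1/2}}^1\sqrt{\mathsf H(\mathcal A,\epsilon)}\,d\epsilon\Big).$$

### 3.3 Separation of the Radial and Rank-One Parts

We have $\nabla\phi_a(z)=-z\,\phi_a(z)+a\,\phi_a(z)$. The first term has the same form for every center, and produces the identity part of the Hessian. The second is a fixed vector times a scalar function, so it has rank one. We separate them by treating $s=|z|^2$ as an independent variable.

Let $\kappa$ be a power series with nonnegative coefficients. We consider two cases:

- **(G)** $\kappa=\exp$, $R\ge1$, and $\Omega=\{(z,s)\in\mathbb R^d\times\mathbb R:|z|^2\le s\le R^2\}$.
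- **(N)** $\kappa(1)\le1$, $\kappa'(1)\le1$, $R=1$, and $\Omega=\{(z,0):|z|\le1\}$.

Case (N) is needed only for networks. In both cases $\Omega$ is convex. On $\Omega$ define

$$K\big((a,s'),(z,s)\big)=e^{-(s+s')/2}\kappa(\langle a,z\rangle),$$

and define $\dot K$ in the same way with $\kappa'$ in place of $\kappa$. Both kernels are positive semidefinite and at most 1 on the diagonal. In case (G),

$$\phi_a(z)=K\big((a,|a|^2),(z,|z|^2)\big)\qquad(|a|,|z|\le R).\tag{1}$$

An *expansion* is a finite sum $F=\sum_j\alpha_jK(\zeta_j,\cdot)$ with $\zeta_j=(a_j,s_j)\in\Omega$ and $\sum_j|\alpha_j|\le1$. Put $|v|_w=(\sum_kv_k^2/k^2)^{1/2}$. A *profile* is an expansion that satisfies

$$|F(z,s)-F(z',s')|\le2R\,|z-z'|_w+|s-s'|\quad\text{on }\Omega.\tag{2}$$

For a fixed kernel, $\mathcal P$ denotes the set of profiles with the supremum norm.

## 4 Analysis of the Adversary's Subproblem

Section 4.1 shows that every expansion is a rotated profile. Section 4.2 counts the profiles, and Section 4.3 counts the ways in which a profile can be placed relative to the sample. Both counts are of order $\epsilon^{-2}$. Section 4.4 combines them for predictors whose centers lie in a small ball, and Section 4.5 removes this restriction. Section 4.6 treats networks.

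### 4.1 Reduction to Profiles

**Lemma 4.1 (Common Alignment).** *Let $F_1,F_2$ be expansions on the same $\Omega$, possibly for different $\kappa$. There are an orthogonal matrix $U$ and profiles $\Psi_1,\Psi_2$ such that $F_b(z,s)=\Psi_b(Uz,s)$ for $b=1,2$.*

*Proof.* For $F_b=\sum_j\alpha_jK(\zeta_j,\cdot)$, define a linear map from $\mathbb R^d$ to the RKHS of $\dot K$ by

$$T_bv=\sum_j\alpha_j\langle a_j,v\rangle\,\dot K(\zeta_j,\cdot).$$

The function $T_bv$ is the derivative of $F_b$ in the direction $(v,0)$. The $j$-th summand of $T_b$ has rank at most one and norm at most $R|\alpha_j|$. Hence $T=(T_1,T_2)$ has nuclear norm at most $2R$, and its $k$-th largest singular value is at most $2R/k$.

Let the rows of $U$ be the right singular vectors of $T$, in this order. At every point of $\Omega$,

$$|\partial_{(v,0)}F_b|\le\|Tv\|\le2R|Uv|_w,\qquad|\partial_sF_b|=|F_b|/2\le1.$$

Let $\Psi_b$ be the expansion with the same coefficients and with centers $(Ua_j,s_j)$. Integrating along segments in $\Omega$ gives (2). ∎

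### 4.2 Entropy of the Profiles

At accuracy $\epsilon$, a profile depends on about $R^2/\epsilon$ coordinates. A direct application of (F1) therefore gives entropy of order $\epsilon^{-3}$. We save a factor $\epsilon^{-1}$ because expansions that are uniformly close are also close in the RKHS.

**Proposition 4.2 (Entropy of the Profiles).** *For every $d$ and $0<\epsilon\le1$,*

$$\mathsf H(\mathcal P,\epsilon)\le AR^2\epsilon^{-2}\log(4R/\epsilon).$$

*Proof.* Let $\mathcal Q\subset\mathcal P$ have diameter at most $\eta\le2$. We split it into parts of diameter at most $\eta/2$.

If $F,F'\in\mathcal Q$, then $h=F-F'=\sum_j\beta_jK(\zeta_j,\cdot)$ with $\sum_j|\beta_j|\le2$. The reproducing property gives

$$\|h\|_K^2=\sum_j\beta_jh(\zeta_j)\le2\eta.\tag{3}$$

Let $m=\min\{d,\lceil32R^2/\eta\rceil\}$. Setting the coordinates $z_k$ with $k>m$ to zero maps $\Omega$ onto a subset $\Omega_m\subset\Omega$. By (2), this changes the value of any profile by at most $\eta/16$.

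Profiles are $3R$-Lipschitz. Take a net of $\Omega_m$ with mesh $\eta/(48R)$ and at most $(1+192R^3/\eta)^{m+1}$ points. Moving to the net changes the value of any profile by at most another $\eta/16$.

By (3) and (F1), $\mathcal Q$ splits into at most

$$\exp\big(A\eta^{-1}m\log(4R/\eta)\big)\le\exp\big(AR^2\eta^{-2}\log(4R/\eta)\big)$$

parts whose diameter on the net is at most $\eta/4$. Their diameter on $\Omega$ is at most $\eta/4+4\eta/16=\eta/2$.

Start from $\mathcal P$, whose diameter is at most 2, and repeat until the diameter is at most $\epsilon$. The factors $\eta^{-2}$ form a geometric series, which gives the claim. ∎

### 4.3 Entropy of the Placements

Let $g$ be a random vector with $\mathbb Egg^\top\preceq I$, and put $\|v\|_g=\mathbb E|\langle g,v\rangle|$, so that $\|v\|_g\le|v|$. For an orthogonal matrix $U$ with rows $u_k$ and an integer $1\le M\le d$, define

$$V\xi=\sum_{k\le M}\frac{\xi_k}k\,u_k\qquad(\xi\in\mathbb R^M).$$

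If $V'$ is built from $U'$ and $|z|,|z'|\le R$, then

$$|Uz-U'z'|_w\le|V^\top z-V'^\top z'|+\frac{2R}{M+1}.\tag{4}$$

The last term can be omitted when $M=d$.

**Proposition 4.3 (Entropy of the Placements).** *Let $0<\epsilon\le1$, $M\le1/\epsilon$, $\rho\ge1$, and $|x_i|\le\rho$ for all $i$. For $|c|\le\rho$ and orthogonal $U$, define*

$$J_{c,U}(i,t,\xi)=\|t(x_i-c)+V\xi\|_g\qquad(i\le n,\ |t|\le1,\ |\xi|\le1).$$

*In the supremum norm, the family $\{J_{c,U}\}$ has entropy at most $A\rho^2\epsilon^{-2}L^5$ at scale $\epsilon$, where $L=\log(4n\rho/\epsilon)$.*

*Proof.* We show that a short random linear sketch of $(c,U)$ determines $J_{c,U}$ to accuracy $\epsilon/2$.

*Levels.* Put $b=\lceil\log_2(M+1)\rceil$ and $\eta=\epsilon/(10(b+1))$. Then $b\le AL$ and $2^b\eta\le1$. For $0\le j\le b$, let $V_j\xi$ consist of the terms of $V\xi$ with $k<2^j$. Thus $V_0=0$ and $V_b=V$. Define

$$Z_0=|\langle g,t(x_i-c)\rangle|,\qquad Z_j=|\langle g,t(x_i-c)+V_j\xi\rangle|-|\langle g,t(x_i-c)+V_{j-1}\xi\rangle|\quad(j\ge1).$$

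Then $J_{c,U}=\sum_j\mathbb EZ_j$. Since $|x_i-c|\le2\rho$ and $|V_j\xi-V_{j-1}\xi|\le2^{1-j}$, we have $\mathbb EZ_j^2\le4\rho^24^{-j}$ for every $j$.

The mean $\mathbb EZ_j$ depends on at most $2^j$ coordinates of $(t,\xi)$ and is $6\rho$-Lipschitz in them. Let $Q_j$ be the product of $\{1,\dots,n\}$ with a net of mesh $\eta/(6\rho)$ in those coordinates. This set does not depend on $(c,U)$, and we can take $\log|Q_j|\le A2^jL$.

*Sketch.* Estimate $\mathbb EZ_j$ at every point of $Q_j$ by (F2), with accuracy $\eta$ and $\beta=1/(4(b+1)|Q_j|)$. Use the same independent copies $g_{j,1},\dots,g_{j,N_j}$ of $g$ for all points and all $(c,U)$. Because $2^j\eta\le1$,

$$N_j\le A\,2^jL\cdot\rho^24^{-j}\eta^{-2}.$$

The estimates at level $j$ depend on $(c,U)$ only through the numbers $\langle g_{j,l},c\rangle$ and $\langle g_{j,l},u_k\rangle$ with $k<2^j$ and $k\le M$. Call the list of these numbers, over all levels, the *sketch*. Its length is

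$$T\le\sum_j2^jN_j\le A\rho^2\epsilon^{-2}L^4.$$

Suppose that each entry changes by at most $\eta/5$. Since $\sum_k|\xi_k|/k\le3/2$, each sample of $Z_j$ changes by at most $\eta$. Hence so does each estimate.

Call a draw of the vectors $g_{j,l}$ *good* for $(c,U)$ if all estimates are $\eta$-accurate and all entries of the sketch lie in $[-2\rho\sqrt T,2\rho\sqrt T]$. By the union bound and Chebyshev's inequality, each requirement fails with probability at most $1/4$.

*Counting.* Divide $\mathbb R^T$ into cubes of side $\eta/5$. Suppose that a draw is good for two pairs and that their sketches lie in the same cube. Their means $\mathbb EZ_j$ then differ by at most $3\eta$ on $Q_j$, and by at most $5\eta$ everywhere. Their functions $J$ therefore differ by at most $5\eta(b+1)=\epsilon/2$.

Now take finitely many pairs whose functions $J$ are at mutual distance greater than $\epsilon/2$. Some draw is good for at least half of them, and the sketches of that half lie in distinct cubes. The number of pairs is thus at most $2(2+20\rho\sqrt T/\eta)^T$. A maximal such family yields a partition of diameter at most $\epsilon$, so the entropy is at most $ATL$. ∎

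### 4.4 Predictors with Clustered Centers

In this subsection and the next, $\Delta=B(0,r)$ and $B_i=B(x_i,r)$. Let $\mathcal G_R$ be the set of pairs $\Phi=(f_1,f_2)\in\mathcal F^2$ whose centers all lie in one ball $B(c,R/4)$. The point $c$ may depend on $\Phi$.

**Proposition 4.4 (Local Entropy Bound).** *Let $0<\epsilon\le1$ and $e^{-R^2/32}\le\epsilon/2$. With respect to $\operatorname{dist}_S$,*

$$\mathsf H(\mathcal G_R,\epsilon)\le A(r+R)^2R^4\epsilon^{-2}\log^5\big(n(r+R)/\epsilon\big).$$

*Proof.* The hypothesis gives $R\ge4$ and

$$\|\Phi(c+z)\|_\infty\le\epsilon/2\qquad\text{whenever }|z|\ge R/2.\tag{5}$$

Fix one $c$ for each $\Phi$. By (5), the pairs with $|c-x_i|>r+R$ for all $i$ form a single part. Sort the other pairs by an index $i_0$ with $|c-x_{i_0}|\le r+R$, at cost $\log n$.

Fix $i_0$, move the origin to $x_{i_0}$, and put $\rho=2(r+R)$. By (5), an index with $|x_i|>\rho$ contributes at most $\epsilon$ to $\operatorname{dist}_S$. We discard these indices.

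By (1) and Lemma 4.1, there are an orthogonal $U$ and a pair $\Psi$ of profiles such that

$$\Phi(c+z)=\Psi(Uz,|z|^2)\qquad(|z|\le R).$$

Using Proposition 4.2, refine the partition so that the pairs $\Psi$ within a part differ by at most $\epsilon/2$. Put $\eta=\epsilon/(80R^2)$ and $M=\lfloor1/\eta\rfloor$.

For $\Phi,\Phi'$ in the same part and a retained index $i$, write $p=x_i-c$ and $p'=x_i-c'$. We refine the partition once more, so that every $z\in B(p,r)$ has a partner $z'\in B(p',r)$ satisfying either

$$|z|,|z'|\ge R/2\tag{6}$$

or

$$|z|,|z'|\le R\quad\text{and}\quad2R|Uz-U'z'|_w+\big||z|^2-|z'|^2\big|\le\epsilon/2.\tag{7}$$

By (5) and (2), either condition gives $\|\Phi(c+z)-\Phi'(c'+z')\|_\infty\le\epsilon$. The roles of $\Phi$ and $\Phi'$ are symmetric, so this suffices.

*Case 1: $d\le M+1$.* Refine so that $|c-c'|\le\eta$ and $\|U-U'\|_{\rm op}\le\eta$. The cost is at most $Ad^2\log(\rho/\eta)\le A\eta^{-2}\log(\rho/\eta)$. Take $z'=z+c-c'$. If $|z|\ge3R/4$, then (6) holds. Otherwise $|z'|\le R$, and the expression in (7) is at most $6R^2\eta\le\epsilon/2$.

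*Case 2: $d\ge M+2$.* Apply Proposition 4.3 at scale $\eta/2$ with a standard Gaussian $g$, for which $\|v\|_g=\sqrt{2/\pi}\,|v|$. At cost $A\rho^2\eta^{-2}\log^5(8n\rho/\eta)$, we obtain

$$\big||tp+V\xi|-|tp'+V'\xi|\big|\le\eta\qquad(|t|\le1,\ |\xi|\le1).\tag{8}$$

In particular, $\big||p|-|p'|\big|\le\eta$. If $|z|\ge3R/4$, a point of largest norm in $B(p',r)$ satisfies (6). Assume from now on that $|z|<3R/4$.

We claim that the compact set

$$\mathcal C'=\{(V'^\top z',|z'|^2):z'\in B(p',r)\}\subset\mathbb R^{M+1}$$

is convex. Consider the convex set $\{(\delta,s):|\delta|^2\le s\le r^2\}$ and the affine map

$$(\delta,s)\mapsto\big(V'^\top(p'+\delta),\ |p'|^2+2\langle p',\delta\rangle+s\big).$$

The points with $s=|\delta|^2$ map onto $\mathcal C'$. Since $d\ge M+2$, some unit vector is orthogonal to $p'$ and to the range of $V'$. Adding a multiple of it to $\delta$ raises $|\delta|^2$ to $s$ without changing the image. Hence the whole image equals $\mathcal C'$, which proves the claim.

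Fix a unit vector $(\xi,t)\in\mathbb R^{M+1}$, and put $v=V\xi$ and $v'=V'\xi$. By (8) and Lemma A.1, some orthogonal $O$ satisfies $|Op-p'|\le5\eta$ and $|Ov-v'|\le5\eta$. The point $\tilde z=Oz+p'-Op$ lies in $B(p',r)$, and $|\tilde z-Oz|\le5\eta$. Since $|v'|\le1$,

$$|\langle v',\tilde z\rangle-\langle v,z\rangle|\le5\eta+5\eta|z|\le5R\eta,\qquad\big||\tilde z|^2-|z|^2\big|\le10R\eta.$$

Thus the support function of $\mathcal C'$ at $(\xi,t)$ is at least $\langle\xi,V^\top z\rangle+t|z|^2-15R\eta$.

This holds in every direction, and $\mathcal C'$ is convex. Hence there is a single $z'\in B(p',r)$ for which $(V'^\top z',|z'|^2)$ is within $15R\eta$ of $(V^\top z,|z|^2)$. Then $|z'|\le R$, and (4) gives $|Uz-U'z'|_w\le17R\eta$. The expression in (7) is at most $34R^2\eta+15R\eta\le\epsilon/2$.

Adding the costs of the refinements proves the bound. ∎

### 4.5 Complexity Bound and Generalization Guarantee

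We now cut a general predictor into clusters of polylogarithmic radius. Clustering the centers, and not the samples, keeps $R$ independent of $r$. This is what makes the dependence on $r$ sharp.

**Theorem 4.5 (Adversarial Complexity of RBF Predictors).** *Let $\Delta=B(0,r)$. For every sample $S$ and every $0<\epsilon\le1$, with respect to $\operatorname{dist}_S$,*

$$\mathsf H(\mathcal F,\epsilon C_\alpha)\le A\,d_{\rm eff}\,\epsilon^{-2}\log^A\big(n(3+\gamma r^2)/\epsilon\big).$$

*Consequently,*

$$\mathfrak R_S(\mathcal F,\Delta)\le A\,C_\alpha\sqrt{\frac{d_{\rm eff}}n}\ \log^A\big(n(3+\gamma r^2)\big).$$

*Proof.* Put $L=\log(n(3+r^2)/\epsilon)$. It suffices to construct partitions of diameter $A\epsilon$ and then rescale $\epsilon$.

*Step 1: the bound with $d$.* The set $\bigcup_iB_i$ has an $\epsilon$-net of at most $n(1+2r/\epsilon)^d$ points. Apply (F1) to the evaluations on this net. Members of $\mathcal F$ are 1-Lipschitz, so $\mathsf H(\mathcal F,3\epsilon)\le Ad\epsilon^{-2}L$.

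It remains to prove the bound with $1+r^2$ in place of $d$. Put

$$N=\lceil\epsilon^{-2}\rceil,\qquad q=1+\lfloor\log_2N\rfloor,\qquad\tau=\epsilon/q,\qquad\lambda=\sqrt{2\log(2/\tau)}.$$

If $d<q$, Step 1 already suffices. We may therefore assume $2^d>N$.

*Step 2: clusters.* By (F3), replace each $f$ by a member of $\mathcal F$ with at most $N$ centers, at a uniform error of at most $\epsilon$. Apply Lemma B.1 to these centers with separation $20\lambda$. This gives clusters $E_j$ in at most $q$ colors.

Let $f_j$ consist of the terms of $f$ whose centers are within $10\lambda$ of $E_j$. Let $w_j$ be the sum of their absolute coefficients, and put

$$h_j=\sum_{a_l\in E_j}|\alpha_l|\phi_{a_l}.$$

The coefficient sum of $h_j$ is at most $w_j$. Each term of $f$ occurs in at most one $f_j$ per color, so $w_j\le1$ and $\sum_jw_j\le q$. The centers of $(f_j,h_j)$ lie in a ball of radius $R/4$, where $R=120q\lambda$.

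Say that $j$ is *near* $x$ if $x$ is within $\lambda$ of $E_j$. At most $q$ indices are near any given point. Centers farther than $\lambda$ from a point contribute at most $\tau$ there in total. This gives three facts.

- **(a)** If $j$ is near $x$, then $|f_j-f|\le\tau$ on $B(x,8\lambda)$.
- **(b)** The sum of $h_j(x)$ over the indices not near $x$ is at most $\tau$.
- **(c)** If $|f(x)|>\tau$, then some $j$ near $x$ has $qh_j(x)\ge|f(x)|-\tau$.

Fact (c) follows from (b) and $|f|\le\sum_jh_j$.

*Step 3: recovering the maximum.* Fix a ball $B=B_i$ and write $f^*=\max_Bf$. Let $t^+=\max\{t,0\}$, and interpret empty maxima as zero. Define

$$P_j=\max_{x\in B}\min\{f_j(x),qh_j(x)\},\qquad Q_j=\min\Big\{-\max_Bf_j,\ q\max_Bh_j\Big\}.$$

By (a) and (b), $\min\{f_j,qh_j\}\le f^++\epsilon$ everywhere. If $f^*>\tau$, then (a) and (c) at a maximizer give some $P_j\ge f^*-\tau$. Hence

$$\big|(f^*)^+-\max_jP_j^+\big|\le\epsilon.\tag{9}$$

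For the negative part, suppose first that $r\le4\lambda$. If $j$ is near some point of $B$, then (a) holds throughout $B$, and $Q_j\le-f^*+\tau$. For every other $j$, (b) gives $Q_j\le\epsilon$. If $f^*<-\tau$, then (a) and (c) at a maximizer give some $Q_j\ge-f^*-\tau$. Hence

$$\big|(-f^*)^+-\max_jQ_j^+\big|\le\epsilon\qquad(r\le4\lambda).\tag{10}$$

Suppose next that $r>4\lambda$. By a volume comparison, $B$ contains at least $2^d>N$ points at mutual distance greater than $2\lambda$. One of them is farther than $\lambda$ from every center. Hence

$$(-f^*)^+\le\tau\qquad(r>4\lambda).\tag{11}$$

Both $P_j$ and $Q_j$ are $q$-Lipschitz functions of the set $(f_j,h_j)(B)\subset\mathbb R^2$ in Hausdorff distance. Both are at most $w_j$, so we may discard the clusters with $w_j\le\tau$ at an error of at most $\tau$. Applying (9)–(11) to $-f$ recovers $\min_Bf$ from the same sets.

*Step 4: counting.* For the remaining clusters, listed in any order, put $\nu_j=\lceil w_j/\tau\rceil\le2w_j/\tau$. Then $\sum_j\nu_j\le2q/\tau$, so there are at most $2^{2q/\tau}$ possible sequences $(\nu_j)$. Sort the predictors by this sequence.

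For each $j$, the pair $(f_j,h_j)/(\nu_j\tau)$ belongs to $\mathcal G_R$. Refine by Proposition 4.4 at scale $1/\nu_j$. Its hypothesis holds because $e^{-R^2/32}\le\tau/4\le1/(2\nu_j)$. Since $q$ and $R$ are at most $AL^A$, the total cost is at most

$$\frac{2q}\tau+A(1+r^2)L^A\sum_j\nu_j^2\le A(1+r^2)\epsilon^{-2}L^A.$$

Within a part, the corresponding sets $(f_j,h_j)(B_i)$ are at distance at most $\tau$. The values $P_j$ and $Q_j$ therefore differ by at most $\epsilon$. By Step 3, the endpoints of the intervals $f(B_i)$ differ by at most $A\epsilon$. This proves the entropy bound.

Finally, $\min_\delta y_if(x_i+\delta)$ is 1-Lipschitz with respect to $\operatorname{dist}_S$. The bound on $\mathfrak R_S$ follows from (F4). ∎

**Corollary 4.6 (Uniform Convergence of the Robust Risk).** *Let the loss $\ell$ take values in $[0,1]$ and be $L_\ell$-Lipschitz in its first argument. The labels may be arbitrary. Put $\ell_f(x,y)=\max_{|\delta|\le r}\ell(f(x+\delta),y)$. For an i.i.d. sample from any distribution, with probability at least $1-\beta$,*

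$$\sup_{f\in\mathcal F}\Big|\mathbb E\ell_f-\frac1n\sum_i\ell_f(x_i,y_i)\Big|\le AL_\ell C_\alpha\sqrt{\frac{d_{\rm eff}}n}\log^A\big(n(3+\gamma r^2)\big)+\sqrt{\frac{\log(2/\beta)}{2n}}.$$

*Proof.* The quantity $\ell_f(x_i,y_i)-\ell(0,y_i)$ is bounded by $L_\ell C_\alpha$ in absolute value, and is $L_\ell$-Lipschitz with respect to $\operatorname{dist}_S$. Theorem 4.5 and (F4) therefore bound the Rademacher complexity of $\{\ell_f\}$ on every sample. Symmetrization and McDiarmid's inequality [4], applied to each sign of the deviation, give the claim. ∎

A union bound over $C_\alpha\in\{1,2,4,\dots\}$ allows the coefficient sum observed after training to be used in this corollary.

### 4.6 Extension to Smooth Two-Layer Networks

For an activation $\psi(t)=\sum_kb_kt^k$, consider the networks of arbitrary width

$$\mathcal N=\Big\{x\mapsto\sum_j\alpha_j\psi(\langle a_j,x\rangle)\ :\ |a_j|\le W,\ \sum_j|\alpha_j|\le C_\alpha\Big\}.$$

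Call $\Delta$ *$r$-admissible* if its support function is $r\|\cdot\|_g$ for some $g$ with $\mathbb Egg^\top\preceq I$. Such a set lies in $B(0,r)$. There are two main examples.

- The ball $B(0,r_0)$ is $\sqrt{\pi/2}\,r_0$-admissible, with $g$ standard Gaussian.
- The cube $[-a,a]^d$ is $a\sqrt d$-admissible, with $g$ uniform on $\{\sqrt d\,e_1,\dots,\sqrt d\,e_d\}$.

The parameter $a\sqrt d$ is the Euclidean radius of the cube. Dependence on it is unavoidable even for linear predictors [25].

**Theorem 4.7 (Adversarial Complexity of Smooth Networks).** *Let $|x_i|\le X$, let $\Delta$ be $r$-admissible, and suppose that*

$$G=\sum_{k\ge0}\max\{k,1\}\,|b_k|\,\big(W(X+r)\big)^k<\infty.$$

*Then $\mathfrak R_S(\mathcal N,\Delta)\le A\,C_\alpha G\,n^{-1/2}\log^{7/2}(4n)$.*

*Proof.* Rescale so that $X+r=W=C_\alpha=G=1$. Splitting the Taylor coefficients by sign gives $\psi=\kappa_1-\kappa_2$, with both series in case (N). By Lemma 4.1, each $f\in\mathcal N$ has the form

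$$f(x)=\Psi_1(Ux,0)-\Psi_2(Ux,0)\qquad(|x|\le1).$$

Let $0<\epsilon\le1$ and $M=\min\{d,\lfloor1/\epsilon\rfloor\}$. Partition by the two profiles at scale $\epsilon$. Then refine twice by Proposition 4.3 with $c=0$ and $\rho=1$: once for a standard Gaussian vector, and once for the vector $g$ that defines $\Delta$. The total cost is at most $A\epsilon^{-2}\log^5(4n/\epsilon)$.

The convex set $V^\top(x_i+\Delta)$ has support function

$$\xi\mapsto\tfrac14\big(|x_i+V\xi|^2-|x_i-V\xi|^2\big)+r\|V\xi\|_g.$$

Within a part, these functions differ by at most $A\epsilon$ on the unit ball. The corresponding sets are thus at Hausdorff distance at most $A\epsilon$. By (4) and (2), each part has $\operatorname{dist}_S$-diameter at most $A\epsilon$. Now apply (F4). ∎

The constant $G$ is finite for every entire activation, including GELU, erf and sine, although it may grow rapidly with $W(X+r)$. Hidden biases are included by appending an unperturbed constant coordinate to the input.

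## 5 Verification of Sharpness

We verify by explicit constructions that the dependence on $d_{\rm eff}$ is necessary, and that the shape of the perturbation set matters.

### 5.1 Dependence on the Attack Radius and the Dimension

**Theorem 5.1 (Matching Lower Bound).** *For all $n,d,\gamma,r$ and $C_\alpha$, some sample $S$ satisfies*

$$\mathfrak R_S(\mathcal F,B(0,r))\ge\frac{C_\alpha}{15}\sqrt{\frac{\min\{d_{\rm eff},n\}}n}.$$

*Proof.* In the normalization of Section 3.1, put

$$D=\min\{d,\ n,\ 1+\lfloor r^2/2\rfloor\},\qquad b=1+\sqrt{r^2-D+1}.$$

Then $D\ge\frac12\min\{d_{\rm eff},n\}$ and $b\ge1+r/\sqrt2$. Let the sample consist of the points $be_1,\dots,be_D$, each repeated at least $\lfloor n/D\rfloor\ge n/(2D)$ times, with all labels equal to 1.

For $a\in\{\pm1\}^D\times\{0\}^{d-D}$, we have $|be_k-a|^2=(b-a_k)^2+D-1$. This equals $r^2$ if $a_k=1$, and equals $r^2+4b\ge(r+1)^2$ if $a_k=-1$. The minimum of $-\phi_a$ over $B(be_k,r)$ is therefore $-1$ in the first case and at least $-e^{-1/2}$ in the second.

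Let $\Sigma_k$ be the sum of the signs $\sigma_i$ attached to $be_k$. Choose $a_k=-1$ exactly when $\Sigma_k>0$. Subtracting the midpoint of $-1$ and $-e^{-1/2}$ from all values does not change the expectation. Khintchine's inequality gives $\mathbb E|\Sigma_k|\ge\sqrt{n/(4D)}$, so

$$\mathfrak R_S\ge\frac{1-e^{-1/2}}{2n}\sum_{k=1}^D\mathbb E|\Sigma_k|\ge\frac{1-e^{-1/2}}4\sqrt{\frac Dn}.$$

The claim follows because $(1-e^{-1/2})/(4\sqrt2)>1/15$. ∎

Together with Theorem 4.5 and the trivial bound $\mathfrak R_S\le C_\alpha$, this establishes the rate stated in the abstract.

### 5.2 Dependence on the Perturbation Set

The next example follows the subset-indexed constructions of [6, 14]. It shows that Theorem 4.7 does not extend to all bounded symmetric convex sets.

**Proposition 5.2 (General Convex Perturbations).** *Let $\psi(t)=t^2$, $W=1$, $C_\alpha=2$ and $n\ge2$. In a sufficiently large dimension, there are a sample of unit vectors and a symmetric polytope $\Delta\subset B(0,\sqrt2)$ such that*

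$$\mathfrak R_S(\mathcal N,\Delta)\ge\frac1{4\lceil16\log n\rceil}.$$

*Proof.* Let $k=\lceil16\log n\rceil$. By Hoeffding's inequality for random sign vectors, there are unit vectors $\theta_1,\dots,\theta_n\in\mathbb R^k$ with $|\langle\theta_i,\theta_j\rangle|\le1/2$ for $i\ne j$.

Use coordinates $(x,x',u)\in\mathbb R^k\times\mathbb R^k\times\mathbb R^{2^n}$, where $u$ is indexed by the sets $T\subset\{1,\dots,n\}$. Put

$$x_i=(\theta_i,0,0),\qquad\Delta=\operatorname{conv}\{\pm(0,\theta_j,e_T):j\in T\},\qquad f_T=\frac{\langle x,x'\rangle}k+u_T^2.$$

Since $x_lx_l'=\frac12\big(\frac{x_l+x_l'}{\sqrt2}\big)^2-\frac12\big(\frac{x_l-x_l'}{\sqrt2}\big)^2$, we have $f_T\in\mathcal N$.

On $x_i+\Delta$ the function $f_T$ is convex, so its maximum is attained at a vertex. This maximum is $1+1/k$ if $i\in T$, and at most $1+1/(2k)$ otherwise. Take all labels equal to $-1$ and $T=\{i:\sigma_i=-1\}$. Centering the maxima at $1+3/(4k)$ gives $\mathfrak R_S\ge1/(4k)$. ∎

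## 6 Conclusion

We determined the worst-case adversarial Rademacher complexity of Gaussian RBF prediction functions with a bounded coefficient sum, up to logarithmic factors. A Euclidean adversary multiplies the ordinary worst-case complexity by the square root of $\min\{1+\gamma r^2,d,n\}$. The dimension therefore matters only when the attack radius exceeds about $\sqrt d$ kernel widths. The scalar $C_\alpha$, which controls the curvature of the adversary's subproblem in [9], also controls how its optimal value generalizes.

The results are statistical, and we do not give an efficient algorithm for the subproblem. We have not optimized the logarithmic factors. The sharp rates for the full RKHS ball, and for RBF predictors under $\ell_\infty$ attacks, are not settled here.

## Appendix

### A Approximate Congruence of Two Pairs of Vectors

**Lemma A.1 (Approximate Congruence).** *Let $d\ge2$ and $\eta>0$. Suppose that $p,v,p',v'\in\mathbb R^d$ satisfy*

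$$\big||tp+sv|-|tp'+sv'|\big|\le\eta\qquad\text{for all }s,t\in[-1,1].$$

*Then some orthogonal $O$ satisfies $|Op-p'|\le5\eta$ and $|Ov-v'|\le5\eta$.*

*Proof.* By symmetry, assume that $b=|v|\le|p|$. Write $p=|p|\theta$ and $v=v_1\theta+v_2\omega$, with $\theta,\omega$ orthonormal and $v_2\ge0$. Do the same for $p',v'$. Let $O$ map $(\theta,\omega)$ to $(\theta',\omega')$. Then $|Op-p'|\le\eta$.

If $b<2\eta$, then $|Ov-v'|\le2b+\eta\le5\eta$. Assume that $b\ge2\eta$.

We have $v_2=\min_t|tp+v|$ and $v_2'=\min_t|tp'+v'|$. Both minima are attained with $|t|\le3$, because $|v|/|p|\le1$ and $|v'|/|p'|\le(b+\eta)/(b-\eta)\le3$. The hypothesis and homogeneity give $|v_2-v_2'|\le3\eta$.

Put $t=b/|p|$ and $b'=t|p'|$, so that $|b-b'|\le\eta$. Then

$$|v+tp|^2-|v-tp|^2=4bv_1,\qquad|v'+tp'|^2-|v'-tp'|^2=4b'v_1'.$$

Since $|v\pm tp|\le2b$, we obtain $4|bv_1-b'v_1'|\le2\eta(4b+\eta)\le9b\eta$. Also $|v_1'|\le3b/2$. Therefore $|v_1-v_1'|\le\frac94\eta+\frac32\eta\le4\eta$, and $|Ov-v'|\le5\eta$. ∎

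### B Decomposition of the Centers

**Lemma B.1 (Ball Growing [3, 12]).** *Let $s>0$. Any $N$ points in a metric space can be partitioned into clusters, each contained in a ball of radius $s\log_2N$. The clusters can be given at most $1+\lfloor\log_2N\rfloor$ colors so that distinct clusters of the same color are at distance greater than $s$.*

*Proof.* To construct one color, declare all unclustered points available. Pick an available point $a$, and let $n_k$ be the number of available points within distance $ks$ of it. Take the least $k\ge0$ with $n_{k+1}\le2n_k$. Then $2^k\le n_k\le N$.

Make the $n_k$ inner points a cluster, and declare all $n_{k+1}$ points unavailable. Repeat until no point is available. The resulting clusters are at mutual distance greater than $s$, and they contain at least half of the previously unclustered points. After $1+\lfloor\log_2N\rfloor$ colors, no point remains. ∎
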